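# A learnability dichotomy for quantum circuits with trainable encodings

Claude

*Autonomous unpublished manuscript*

**Keywords:** machine learning, quantum circuit, VC dimension, trainable encoding, o-minimality

## Abstract

For a quantum circuit with a fixed data encoding, the number of data uploads bounds the model complexity at any width and depth. This can fail when a gate contains both data and trainable weights. In this work, we determine when it fails, for every finite-dimensional gate whose Hamiltonian is a tame (o-minimal) function of the data and the weights. A condition on the spectral gaps separates two cases. In the first, the class of all circuits with $L$ uploads has finite Vapnik–Chervonenkis (VC) dimension, and its generalization error with finite readout is at most $\mathrm{poly}(L)/\sqrt N$, where $N$ is the sample size and $L$ counts the uploads in all shots. In the second, one upload and one shot fit all labelings of arbitrarily large sets. For rotations by $\sigma(w\cdot x+b)$, with $\sigma$ continuous and tame and the weights unrestricted, the first case holds exactly when $\sigma(t)=c_\pm\log|t|+O(\log\log|t|)$ as $t\to\pm\infty$. For the logistic sigmoid with separate weights in each upload, the VC dimension is at least $2^L$. Nevertheless, its worst-case generalization error with finite readout is $\Theta(\min\{1,\sqrt{L^d/N}\})$ for fixed input dimension $d$ and large $L$.

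## 1. Introduction

Machine learning is among the most studied applications of near-term quantum computers. In quantum circuit learning (QCL) [1], a variational circuit serves as the prediction model for classical data. Uploading the data repeatedly enlarges the set of functions that the circuit can express [2, 3]. It is also common to train the encoding itself, through weights inside the rotation angles [2, 4, 5] or through a classical network placed before the circuit [6].

A model with more expressive power may overfit, so its learnability has to be examined. Chen *et al* [7] proved that the VC dimension is at most $\prod_i(2n_i+1)$ if feature $i$ is uploaded $n_i$ times by rotations with a fixed encoding map. Caro *et al* [8] obtained related Rademacher complexity bounds. These results hold for any number of variational gates, but they require the data and the trainable parameters to enter through different gates. As Chen *et al* point out, some such condition is needed, because $\{\sin(wx):w\in\mathbb R\}$ has infinite VC dimension. They propose passing the weighted input through a sigmoid, and they leave open both this proposal and the effect of finite readout.

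Other bounds grow with the number of trainable gates [9, 10], or treat a trainable encoding by covering a bounded parameter set [11]. For classical networks with unbounded weights, the standard sufficient condition for finite VC dimension is definability in an o-minimal structure [12–14]. This condition excludes the sine of an unbounded phase, which is what a quantum gate computes. In the opposite direction, Kronecker's theorem gives infinite VC dimension for linear phases [15]. Model theory supplies some examples in between, such as the real field with a predicate for the powers of two [16]. None of these results locates the boundary of learnability.

In this work, we locate it for all gates $\exp(-\mathrm iH(x,w))$ with a tame Hamiltonian. The Hamiltonian may be unbounded, and the gate itself need not be tame. Theorem 1 shows that the sample complexity with finite readout is either polynomial in the total number of uploads, uniformly over all circuits, or infinite for a single upload. Theorem 2 evaluates the criterion for every continuous tame activation function. The answer is not monotone in the growth rate: growth like $\log\log t$ or $\log t$ is learnable, while growth like $(\log\log t)^2$ or $\sqrt{\log t}$ is not. Theorems 3 and 4 treat the sigmoid proposal of [7] quantitatively. With separate weights in each upload, the polynomial VC bound is lost. With finite readout and fixed input dimension, the generalization error nevertheless has the order that the fixed-encoding bound suggests.

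Section 2 introduces the model and the standard tools. The theorems are stated and proved in section 3, and section 4 discusses their consequences and limits.

## 2. Preliminaries

This section fixes the notation and lists the known facts that are used later.

### 2.1. Quantum circuit learning

Let $X\subseteq\mathbb R^d$ be the input space and $W\subseteq\mathbb R^p$ the weight space. A *gate* is a family

$$G(x,w)=\exp(-\mathrm iH(x,w)),\qquad x\in X,\ w\in W,$$

where $H(x,w)$ is a $K\times K$ Hermitian matrix. Its channel is denoted by $\mathcal G_{x,w}$, and one use of it is an *upload*. A discrete coordinate of $w$ can select among several types of gate.

Let $\mathcal F_L$ be the set of all functions

$$f(x)=\mathrm{Tr}\big[O\,\Lambda_L\mathcal G_{x,w_L}\cdots\Lambda_1\mathcal G_{x,w_1}(\rho)\big].\tag{1}$$

The gate acts on one register of a system of any finite size. The weights $w_j\in W$, the state $\rho$, the channels $\Lambda_j$ and the observable $O$, with $\|O\|\le1$, are arbitrary but independent of $x$. The channels thus contain all variational gates, entanglers and input-independent noise. We will use that

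$$f(x)=F(\mathcal G_{x,w_1},\dots,\mathcal G_{x,w_L}),\qquad |F(\Phi_1,\dots,\Phi_L)|\le\prod_j\|\Phi_j\|_\diamond,\tag{2}$$

where $F$ is a real multilinear form on the $K^4$-dimensional space of Hermiticity-preserving maps and $\|\cdot\|_\diamond$ is the diamond norm.

With *exact readout*, the hypothesis set is $\{\mathrm{sgn}(f+c):f\in\mathcal F_L,\ c\in\mathbb R\}$, where $\mathrm{sgn}(0)=-1$. Its VC dimension is denoted by $d_{VC}(L)$.

With *finite readout*, the classifier outputs $y\in\{-1,1\}$ with probability $(1+yf(x))/2$. This includes repeated shots and classical post-processing. Indeed, running a circuit with $L_0$ uploads $S$ times, and applying any decision rule to the outcomes, is a single circuit with $L=SL_0$ uploads.

### 2.2. Statistical learning theory

For a distribution $P$ on $X\times\{-1,1\}$, the prediction error with finite readout is $E_{out}(f)=\mathbb E_P(1-yf(x))/2$. The in-sample error $E_{in}(f)$ is the corresponding average over $N$ independent samples. The worst-case generalization error is

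$$\Gamma(L,N)=\sup_P\ \mathbb E\sup_{f\in\mathcal F_L}|E_{out}(f)-E_{in}(f)|.$$

Our classes are Borel in a finite-dimensional parameter, so the suprema are measurable. Minimizing $E_{in}$ gives expected excess error at most $2\Gamma$. We use three standard facts [17–19].

**(S1)** The signs of a $D$-dimensional real function space have VC dimension $D$ (Dudley). A class of VC dimension $D$ gives at most $\sum_{i\le D}\binom Ni$ labelings of $N$ points (Sauer).

**(S2)** The *pseudo-dimension* of a function class is the VC dimension of the sets $\{(x,t):f(x)>t\}$. A $[-1,1]$-valued class of pseudo-dimension at most $D\ge1$ has a $\delta$-net of size $(C/\delta)^{2D}$ in every empirical $L^2$ norm, for $0<\delta\le1$.

**(S3)** For independent standard Gaussians $g_a$, symmetrization gives

$$\Gamma(L,N)\le\frac2N\sup_{x_1,\dots,x_N}\mathbb E\sup_{f\in\mathcal F_L}\sum_ag_af(x_a).$$

If a subclass has $\delta$-nets of size $n(\delta)$ in every empirical $L^2$ norm, then its generalization error is at most $CN^{-1/2}\int_0^1\sqrt{\log 2n(\delta)}\,d\delta$.

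### 2.3. Tame functions

Fix an o-minimal structure containing $\mathbb R_{\mathrm{an,exp}}$ [20]. A set or function is *tame* if it is definable in this structure. A family of sets $(Z_s)$ is tame if $\{(s,z):z\in Z_s\}$ is tame. Tame functions include everything built in finitely many steps from arithmetic, comparisons, $\exp$, $\log$ and analytic functions restricted to compact boxes. Examples are fixed neural networks with ReLU, logistic, $\tanh$, $\arctan$ or softmax units. The sine function is tame on a bounded interval, but not on $\mathbb R$. The following facts can be found in [21].

**(T1)** Anything defined from tame objects by a first-order formula is tame. This includes derivatives and ordered eigenvalues. A tame family of nonempty sets has a tame selection.

**(T2)** A tame function on $\mathbb R$ is $C^2$ outside a finite set, and has a limit in $[-\infty,\infty]$ at $+\infty$. Each member of a tame family of sets is a union of boundedly many cells. In $\mathbb R$ the cells are points and open intervals. In general each cell is homeomorphic to a point or an open cube, and the homeomorphisms can be chosen tame in the parameter of the family.

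**(T3)** For a tame set $S$ there are $C,r$ such that, for all $\xi_1,\dots,\xi_N$, the $N$ conditions $(\xi_a,\omega)\in S$ have at most $CN^r$ truth patterns as $\omega$ varies.

## 3. Main result

We first state the criterion for general gates and then evaluate it for activation functions. Write $\mathbb T^k=\mathbb R^k/2\pi\mathbb Z^k$, with the Euclidean metric. A set $Z\subseteq\mathbb R^k$ is *$\epsilon$-dense* if every point of $\mathbb T^k$ is within $\epsilon$ of the image of a point of $Z$.

**Definition 1 (Locked and free phases).** A function $\phi:X\times W\to\mathbb R$ is *locked* if there are integers $k,Q$ with the following property. For all $x_1,\dots,x_k\in X$ there is a set $\mathcal C$ of at most $Q$ real numbers such that every $w\in W$ satisfies

$$|\phi(x_a,w)-\phi(x_b,w)-c|\le1\tag{3}$$

for some $a\ne b$ and some $c\in\mathcal C$. The function is *free* if, for all $k$ and $\epsilon>0$, there are $x_1,\dots,x_k$ such that $\{(\phi(x_a,w))_{a\le k}:w\in W\}$ is $\epsilon$-dense.

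Replacing the $1$ in (3) by another positive constant only changes $Q$.

For tame $H$, choose a tame enumeration $\lambda_1,\dots,\lambda_K$ of the eigenvalues and tame orthonormal eigenvectors $e_1,\dots,e_K$, using (T1). The gate is *locked* if every gap $\phi_\mu=\lambda_\mu-\lambda_1$ is locked. The next theorem shows that this does not depend on the enumeration.

**Theorem 1 (Dichotomy for trainable gates).** *Let $H$ be tame.*

*(a) If the gate is locked, then $d_{VC}(L)<\infty$ for every $L$. Moreover, there are $C,r$ depending only on the gate such that*

$$\Gamma(L,N)\le \frac{CL^r}{\sqrt N}\qquad\text{for all }L,N\ge1.$$

*(b) If the gate is not locked, then for every $\epsilon>0$ there are a fixed state $\psi$ and a fixed observable $O$, with $\|O\|\le1$, that have the following property. For every $n$ there are $x_1,\dots,x_n$ such that each $y\in\{-1,1\}^n$ admits a weight $w$ with*

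$$y_a\langle\psi|G(x_a,w)^\dagger OG(x_a,w)|\psi\rangle\ge1-\epsilon\qquad\text{for all }a.\tag{4}$$

*In particular, $d_{VC}(1)=\infty$ and $\Gamma(1,N)=1$ for every $N$.*

The proof uses five lemmas. The first is close to the work of Peterzil and Starchenko on tame sets in tori and their limits [22, 23], and borrows their idea of dividing out a direction in which the set is nearly flat. A *slab with normal $n$* is a set $\{z:|n\cdot z-c|\le\frac12\}$, where $n\in\mathbb Z^k\setminus\{0\}$ and $c\in\mathbb R$.

**Lemma 1 (Density or flatness).** *For a tame family $(Z_s)$ of subsets of $\mathbb R^k$ and $\epsilon>0$, there is $Q$ such that each $Z_s$ is $\epsilon$-dense or is covered by at most $Q$ slabs with $\|n\|_\infty\le Q$.*

**Proof.** We use induction on $k$. For $k=0$, each set is empty or dense.

Let $k\ge1$. For a unit vector $v$, the closure $T_v$ of the ray $\{tv:t\ge0\}$ in $\mathbb T^k$ is a subtorus of positive dimension. Choose $R_v>0$ such that every point of $T_v$ is within $\epsilon/4$ of $\{tv:0\le t\le R_v\}$. Let $U_v$ be the open cap of radius $\epsilon/(4R_v)$ around $v$ in the unit sphere. Finitely many such caps cover the sphere. Denote their data by $v_j,T_j,R_j,U_j$, for $1\le j\le J$.

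Let $Z_s^j$ be the set of $z\in Z_s$ such that every point $z+tv_j$, for $0\le t\le R_j$, is within $\epsilon/4$ of a point of $Z_s$. Let $Z_s^0=Z_s\setminus\bigcup_{j\ge1}Z_s^j$. These are tame families.

We claim that the cells of $Z_s^0$ have uniformly bounded diameter. By (T2), two points of a cell are joined inside it by a continuous path $\gamma$ from a fixed tame family, namely the image of a segment in a cube. After boundedly many parameter values are removed, $\gamma$ splits into $C^1$ arcs. Each arc can be taken to be constant, or to have nonzero velocity with direction in a single cap $U_j$. Suppose an arc of the latter type has length greater than $R_j$. Parametrize a subarc of length $R_j$ by arclength, starting at $z$. Then

$$|\gamma(t)-z-tv_j|\le \frac{t\epsilon}{4R_j}\le\frac\epsilon4,\qquad0\le t\le R_j.$$

This gives $z\in Z_s^j$, a contradiction. Hence the length of $\gamma$ is uniformly bounded, which proves the claim. It follows that $Z_s^0$ is covered by boundedly many slabs with normal $(1,0,\dots,0)$.

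For $j\ge1$, write $T_j$ as the kernel of a homomorphism $\mathbb T^k\to\mathbb T^{k_j}$ given by an integer matrix $A_j$ of rank $k_j<k$. By compactness, there is $\epsilon_j>0$ such that $\mathrm{dist}(A_jy,0)\le\epsilon_j$ implies $\mathrm{dist}(y,T_j)\le\epsilon/2$. Apply the induction hypothesis to $(A_jZ_s^j)$ and $\epsilon_j$.

Suppose some $A_jZ_s^j$ is $\epsilon_j$-dense. Then every point of $\mathbb T^k$ is within $\epsilon/2$ of $z+T_j$ for some $z\in Z_s^j$, and hence within $\epsilon$ of a point of $Z_s$. Otherwise, all the sets $A_jZ_s^j$ are covered by boundedly many slabs. Their preimages are slabs with nonzero bounded normals $A_j^{\mathsf T}n$, and they cover $Z_s\setminus Z_s^0$. □

**Lemma 2 (Few reference phases).** *Let $\phi$ be tame and locked, with $k$ as in Definition 1. For any $x_1,\dots,x_N$, the set $W$ splits into at most $CN^r$ classes, where $C,r$ depend only on $\phi$. For each class there are numbers $c_a$ and indices $b(a)$, taking fewer than $k$ distinct values, such that*

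$$|\phi(x_a,w)-\phi(x_{b(a)},w)-c_a|\le1$$

*for all $a$ and all $w$ in the class.*

**Proof.** Let $\mathcal C^*$ consist of $0$ and the sets $\pm\mathcal C$ attached to all choices of $k$ of the $N$ indices. Classify the weights by the truth values of (3) for all $a,b$ and all $c\in\mathcal C^*$. There are polynomially many conditions, so (T3) gives polynomially many classes.

For a given class, join $a\neq b$ if (3) holds for some $c\in\mathcal C^*$. This graph has no independent set of size $k$. Take a maximal independent set. If $a$ belongs to it, put $b(a)=a$ and $c_a=0$. Otherwise, let $b(a)$ be a neighbor of $a$ in the set. □

**Lemma 3 (Dichotomy for phases).** *A tame function is locked if and only if it is not free. Both properties are preserved when the roles of $x$ and $w$ are exchanged.*

**Proof.** Suppose $\phi$ is locked. In each class of Lemma 2, specify each reference phase $\phi(x_{b(a)},w)$ modulo $2\pi$ to within an arc of length $1/2$. There are at most $13^kCN^r$ choices in total. Each choice confines every $\phi(x_a,w)$ to an arc of length $5/2$, and so approximates at most one point of $\{0,\pi\}^N$ to within $1/10$. For large $N$ there are fewer than $2^N$ choices, so $\phi$ is not free.

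Suppose instead that freeness fails for some $k,\epsilon$. By Lemma 1, for every $k$-tuple of inputs, the phase vectors are covered by $Q$ slabs with $\|n\|_\infty\le Q$. By Ramsey's theorem, there is $k'$ such that every coloring of the $k$-subsets of $\{1,\dots,k'\}$ with $(2Q+1)^k$ colors has a monochromatic set of size $k+1$.

Given $x_1,\dots,x_{k'}$, fix a slab cover for each increasing $k$-tuple. Let $\mathcal C$ consist of the numbers $(c-c')/m$, where $c,c'$ are centers of these slabs and $m$ is an integer with $0<|m|\le Q$. Its size is bounded independently of the inputs.

Given $w$, color each tuple by the normal of a slab containing its phase vector. Let $a_1<\dots<a_{k+1}$ be monochromatic with color $n$, and choose $j$ with $n_j\ne0$. The tuples obtained by deleting $a_{j+1}$ and by deleting $a_j$ differ only in position $j$. Subtracting their slab inequalities gives

$$\big|n_j\big(\phi(x_{a_j},w)-\phi(x_{a_{j+1}},w)\big)-(c-c')\big|\le1.$$

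Division by $n_j$ gives (3), so $\phi$ is locked.

Finally, let $\phi$ be free, and fix $k,\epsilon$. Take an $\epsilon/2$-net $y^1,\dots,y^n$ of $\mathbb T^k$. Choose $x_1,\dots,x_n$ whose phase vectors are $\epsilon/(2k)$-dense. For each $j\le k$, there is $w_j$ such that $\phi(x_a,w_j)$ is within $\epsilon/(2k)$ of $y^a_j$ modulo $2\pi$ for all $a$. The vectors $(\phi(x_a,w_j))_{j\le k}$ are then $\epsilon$-dense. Thus freeness is symmetric in $x$ and $w$, and so is locking. □

**Lemma 4 (Polynomial growth function).** *Let the gate be locked, with $H$ tame, and fix $L$. There are $C,r$ such that, for all $(x_1,t_1),\dots,(x_N,t_N)$, the conditions $f(x_a)+c>t_a$ have at most $CN^r$ truth patterns as $f\in\mathcal F_L$ and $c\in\mathbb R$ vary.*

**Proof.** Up to a global phase, $G=\sum_\mu e^{-\mathrm i\phi_\mu}|e_\mu\rangle\langle e_\mu|$. For each gap $\phi_\mu$ and each upload $j$, fix the class of $w_j$ given by Lemma 2. There are polynomially many choices.

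Let $E(t)=e^{-\mathrm it}$ for $|t|\le1$, and $E(t)=0$ otherwise. This function is tame. Suppressing the dependence of $b(a)$ and $c_a$ on $\mu,j$, we have

$$e^{-\mathrm i\phi_\mu(x_a,w_j)}=e^{-\mathrm ic_a}\cdot e^{-\mathrm i\phi_\mu(x_{b(a)},w_j)}\cdot E\big(\phi_\mu(x_a,w_j)-\phi_\mu(x_{b(a)},w_j)-c_a\big).$$

The first factor does not depend on the weights. Put it into a vector $\xi_a$, together with $x_a$, $t_a$, $x_{b(a)}$, $c_a$ and the position of $b(a)$ among the reference indices, for all $\mu,j$.

The second factor has only boundedly many values as $a$ varies, one for each reference index. Put these values into a vector $\omega$, together with $w_1,\dots,w_L$, the bias $c$ and the $K^{4L}$ coefficients of $F$ in (2).

The lengths of $\xi_a$ and $\omega$ do not depend on $N$. The condition $f(x_a)+c>t_a$ now reads $(\xi_a,\omega)\in S$, for a tame set $S$ depending only on the gate and on $L$. The lemma follows from (T3). □

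The last lemma avoids paying for the $K^{4L}$ coefficients. It does not need tameness.

**Lemma 5 (Generalization from two coverings).** *Fix $L$. Suppose $M,A,v\ge1$ are such that the following hold for all $N$ and all $x_1,\dots,x_N$.*

*(i) For all $w_1,\dots,w_L$, the inputs split into at most $M$ groups with $\sum_j\delta_j\le K^{-4}$ in each group. Here $\delta_j$ is the diamond-norm diameter of the channels $\mathcal G_{x_a,w_j}$ over the group.*

*(ii) For $0<\delta\le1$, the set $W$ has a $\delta$-net of size at most $(A/\delta)^v$ in the pseudometric*

$$\varrho(w,w')=\Big(\frac1N\sum_a\|\mathcal G_{x_a,w}-\mathcal G_{x_a,w'}\|_\diamond^2\Big)^{1/2}.$$

*Then $\Gamma(L,N)\le C_K\sqrt{(M+vL\log(2AL))/N}$.*

**Proof.** Put $m=K^4$. By Auerbach's lemma, the Hermiticity-preserving maps have a basis $B_1,\dots,B_m$ of diamond norm one in which every coordinate of a map $\Phi$ has absolute value at most $\|\Phi\|_\diamond$. Write $f_{F,\mathbf w}$ for the function in (2), where $\mathbf w=(w_1,\dots,w_L)$. Below, $F$ ranges over all forms satisfying the bound in (2).

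We claim that, for fixed $\mathbf w$ and $h\in\mathbb R^N$,

$$\mathbb E\sup_F\sum_ag_ah_af_{F,\mathbf w}(x_a)\le e\sqrt M\,\|h\|_2.\tag{5}$$

In a group $I$ from (i), choose a reference input $x^*$ and write

$$\mathcal G_{x_a,w_j}=\mathcal G_{x^*,w_j}+\sum_{i=1}^mu_{ji}(a)B_i,\qquad|u_{ji}(a)|\le\delta_j.$$

By multilinearity, $f_{F,\mathbf w}(x_a)$ is a linear combination of the monomials $\prod_{j\in J}u_{ji_j}(a)$, with $J\subseteq\{1,\dots,L\}$. The coefficients do not depend on $a$ and have absolute value at most one. For each monomial,

$$\mathbb E\Big|\sum_{a\in I}g_ah_a\prod_{j\in J}u_{ji_j}(a)\Big|\le\|h_I\|_2\prod_{j\in J}\delta_j.$$

The sum over all monomials is $\|h_I\|_2\prod_j(1+m\delta_j)\le e\|h_I\|_2$. Summing over the groups with the Cauchy–Schwarz inequality proves (5). The same argument applies to forms with fewer than $L$ arguments.

Now put $\varrho(\mathbf w,\mathbf w')=\sum_j\varrho(w_j,w_j')$ and

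$$Y_{\mathbf w}=\frac1{\sqrt N}\sup_F\sum_ag_af_{F,\mathbf w}(x_a),\qquad Y_{\mathbf w,\mathbf w'}=\frac1{\sqrt N}\sup_F\sum_ag_a(f_{F,\mathbf w}-f_{F,\mathbf w'})(x_a).$$

By (5), $\mathbb EY_{\mathbf w}\le e\sqrt M$. For the difference, change the weights one at a time and expand $\mathcal G_{x_a,w_j}-\mathcal G_{x_a,w_j'}$ in the basis. Apply (5) to each term, with $B_i$ fixed in argument $j$ and $h_a$ equal to the corresponding coordinate. This gives

$$\mathbb EY_{\mathbf w,\mathbf w'}\le em\sqrt M\,\varrho(\mathbf w,\mathbf w').$$

As functions of $(g_a)$, the two variables have Lipschitz constants at most $1$ and $\varrho(\mathbf w,\mathbf w')$, respectively. By Gaussian concentration [24], the maximum of $n$ such variables, with means at most $\mu$ and Lipschitz constants at most $\ell$, has mean at most $\mu+\ell\sqrt{2\log n}$.

For $s\ge0$, condition (ii) gives a $2^{-s}$-net of $W^L$ of size at most $(2^sAL)^{vL}$. Approximate each $\mathbf w$ successively in these nets. The approximations at levels $s-1$ and $s$ are within $3\cdot2^{-s}$ of each other. Taking the maximum over such pairs at each level yields

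$$\mathbb E\sup_{\mathbf w}Y_{\mathbf w}\le C_K'\sum_{s\ge0}2^{-s}\Big(\sqrt M+\sqrt{vL\log(2^{s+1}AL)}\Big).$$

Summing the series and applying (S3) proves the lemma. □

**Proof of Theorem 1.** (a) Lemma 4 shows that $d_{VC}(L)$ is finite, and that $\mathcal F_1$ has finite pseudo-dimension. It remains to check the conditions of Lemma 5.

Choose finitely many pairs $(\rho_\nu,O_\nu)$, with $\|O_\nu\|\le1$, such that the numbers $\mathrm{Tr}[O_\nu\Phi(\rho_\nu)]$ determine the map $\Phi$. Their largest absolute value is a norm equivalent to the diamond norm. Put $f_\nu(x,w)=\mathrm{Tr}[O_\nu\mathcal G_{x,w}(\rho_\nu)]$. Each $f_\nu(\cdot,w)$ belongs to $\mathcal F_1$, so (S2) gives (ii), with $A,v$ depending only on the gate.

For (i), exchange the roles of inputs and weights. The gate is still locked by Lemma 3. Apply Lemma 4 with one upload to the points $w_1,\dots,w_L$, each repeated with all thresholds in $q^{-1}\mathbb Z\cap[-1,1]$, where $q$ is a positive integer. As $x$ varies, the conditions $f_\nu(x,w_j)>t$ have at most $\mathrm{poly}(Lq)$ joint truth patterns. Among inputs with the same pattern, each $f_\nu(x,w_j)$ varies by at most $1/q$. Taking $q$ to be a sufficiently large constant multiple of $L$ gives (i) with $M=\mathrm{poly}(L)$.

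(b) By Lemma 3, some gap $\phi=\phi_\mu$ is free. For the state $(e_1+e_\mu)/\sqrt2$ and the observable $|e_1\rangle\langle e_\mu|+|e_\mu\rangle\langle e_1|$, the output after one upload is $\cos\phi$. This state and observable depend on $(x,w)$, so they must be replaced by fixed ones. Rounding them to a finite net gives pairs $(\psi_\nu,O_\nu)$, for $\nu\le J$, and a tame index $\nu=\nu(x,w)$ such that

$$|\langle\psi_\nu|G^\dagger O_\nu G|\psi_\nu\rangle-\cos\phi|\le\epsilon/2.$$

By freeness, for every $N$ there are $x_1,\dots,x_N$ and weights $w_y$, for $y\in\{-1,1\}^N$, with $y_a\cos\phi(x_a,w_y)\ge1-\epsilon/2$. By (T3), at least $2^N/\mathrm{poly}(N)$ labelings $y$ share the same vector $(\nu(x_a,w_y))_a$. For large $N$, Sauer's lemma shows that these labelings shatter at least $N/4$ of the inputs. At least $N/(4J)$ of those inputs have the same index $\nu$. One index occurs in this way for infinitely many $N$, and its pair satisfies (4).

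For the last assertion, take the uniform distribution on the $n$ points in (4), with all labels equal to $+1$. Choose $w$ to fit $+1$ on the sample and $-1$ elsewhere. Then $E_{in}\le\epsilon/2$ and $E_{out}\ge(1-N/n)(1-\epsilon/2)$. Let $n\to\infty$ and then $\epsilon\to0$. □

For the rest of this section, let $X=[-1,1]^d$, $W=\mathbb R^{d+1}$ and $\bar x=(x,1)$. Consider the gate

$$G(x,w)=R_Z\big(\sigma(w\cdot\bar x)\big),\qquad R_Z(\phi)=e^{-\mathrm i\phi Z/2},\tag{6}$$

whose gap is $\sigma(w\cdot\bar x)$. Other rotation axes give the same class $\mathcal F_L$. Implied constants may depend on $\sigma$ and $d$.

**Theorem 2 (Classification of activation functions).** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and tame. The gate (6) is locked if and only if there are real numbers $c_+,c_-$ such that*

$$\sigma(t)=c_\pm\log|t|+O(\log\log|t|)\qquad\text{as }t\to\pm\infty.\tag{7}$$

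**Proof.** Put $\tau_\pm(s)=\sigma(\pm e^s)$.

*Necessity.* Suppose (7) fails for one sign, and write $\tau$ for the corresponding function. By (T2), $s^2|\tau''(s)|$ has a limit. If the limit were finite, two integrations would give $\tau(s)=cs+O(\log s)$. Hence

$$\kappa(R)=\inf_{s\ge R}s^2|\tau''(s)|\longrightarrow\infty\qquad(R\to\infty).$$

Given $k,Q$, take $x_a=(e^{-aR/k},0,\dots,0)$ for $1\le a\le k$, and $w=(\pm e^u,0,\dots,0)$ for $u\in[2R,3R]$. The phases are $\tau(u-aR/k)$. For large $R$, the function $\tau''$ has constant sign on $[R,3R]$. The difference of two phases is therefore monotone in $u$, with derivative at least $\kappa(R)/(9kR)$ in absolute value.

Each inequality (3) then holds on a set of $u$ of length at most $18kR/\kappa(R)$. There are at most $k^2Q$ inequalities. Once $\kappa(R)>18k^3Q$, these sets cannot cover $[2R,3R]$, so the gate is not locked.

*Sufficiency.* Write $\tau_\pm(s)=c_\pm s+h_\pm(s)$, with $h_\pm(s)=O(\log s)$. The limit of $sh_\pm'(s)$ exists by (T2). It is finite, since otherwise $h_\pm(s)/\log s$ would be unbounded. Put $\eta=\log(d+1)$. We can therefore choose $s_0\ge4\eta$ such that

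$$|h_\pm(s)-h_\pm(s')|\le C|\log(s/s')|\qquad\text{for }s,s'\ge s_0/4.\tag{8}$$

Fix $k=4d+6$ inputs. Given $w$, put $\ell_a=w\cdot\bar x_a$. If two indices have $|\ell_a|\le e^{s_0}$, their phase difference is $O(1)$. Otherwise, at least $2d+3$ indices have $|\ell_a|>e^{s_0}$ and the same sign. Keep only these indices. The two signs are treated identically, so assume $\ell_a>0$, drop the subscript $\pm$, and put $s_a=\log\ell_a$.

Among the vectors $u_a=\bar x_a/\ell_a$, choose a basis $(u_b)_{b\in B}$ of their span with maximal volume. This is a barycentric spanner in the sense of [25]. By Cramer's rule,

$$u_a=\sum_{b\in B}\gamma_{ab}u_b,\qquad|\gamma_{ab}|\le1.$$

Taking the inner product with $w$ gives $\sum_b\gamma_{ab}=1$. Thus each $a$ has some $b\in B$ with $1/(d+1)\le\gamma_{ab}\le1$. Since $|B|\le d+1$, three indices share the same $b$. Call them $1,2,3$, ordered so that $s_1\le s_2\le s_3$.

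For these indices put $v_a=\log(\gamma_{ab}\ell_a/\ell_b)$. The number $e^{v_a}$ is a coordinate of $\bar x_a$ in the basis $(\bar x_{b'})_{b'\in B}$. Hence $v_a$ belongs to a list of bounded size that depends only on the inputs. Also, $s_a=s_b+v_a-\log\gamma_{ab}$, so

$$|(s_a-s_{a'})-(v_a-v_{a'})|\le\eta.$$

If $s_2\le2s_1$, then (8) gives

$$\tau(s_2)-\tau(s_1)=c(v_2-v_1)+O(1).$$

If $s_2>2s_1$, then $v_a-v_1\in[s_a/4,2s_a]$ for $a=2,3$, and (8) gives

$$\tau(s_3)-\tau(s_2)=c(v_3-v_2)+h(v_3-v_1)-h(v_2-v_1)+O(1).$$

In every case, some phase difference is within $O(1)$ of a list of bounded size determined by the inputs. The gate is therefore locked. □

For example, $\operatorname{arsinh}t$ satisfies (7), although $\cos(\operatorname{arsinh}(wx))$ has arbitrarily many sign changes on $[-1,1]$. The more slowly growing function $\sqrt{\log(1+|t|)}$ does not satisfy (7).

Theorem 1 gives a finite VC dimension, but not a polynomial one. The next result shows that a polynomial bound is exceptional.

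**Theorem 3 (VC dimension with exact readout).** *Let $\sigma$ be continuous, and analytic on each of the open intervals obtained by removing finitely many points from $\mathbb R$. Consider the gate (6).*

*(a) If $e^{\mathrm i\sigma}$ is a rational function on each interval, then $d_{VC}(L)=O(L^{2d})$. For $\sigma=2\arctan$, one has $d_{VC}(L)\le\binom{2L+d}{d}$.*

*(b) Otherwise, $d_{VC}(L)\ge2^L$ for every $L$, even when $d=1$.*

**Proof.** (a) The channel of $R_Z(\phi)$ is affine in $(\cos\phi,\sin\phi)$. For $\sigma=2\arctan$, it follows that

$$(f(x)+c)\prod_j\big(1+(w_j\cdot\bar x)^2\big)$$

is a polynomial in $x$ of degree at most $2L$. The stated bound follows from (S1).

In general, fix $N$ inputs, and record which interval or breakpoint contains each $w_j\cdot\bar x_a$. Each $w_j$ lies in a face of an arrangement of $O(N)$ hyperplanes, so there are at most $(2N)^{O(L)}$ records. A record divides the inputs into $O(L^d)$ groups, since the groups correspond to faces of an arrangement of $O(L)$ hyperplanes in $\mathbb R^d$. On each group, clearing positive denominators turns $f+c$ into a polynomial of degree $O(L)$.

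For each record, the labelings are thus signs of vectors in a fixed space of dimension at most $D=O(L^{2d})$. By (S1), shattering $N\ge D$ points requires

$$2^N\le(2N)^{O(L)}(eN/D)^D.$$

This implies $N=O(D+L\log L)=O(L^{2d})$.

(b) Choose a point $t_0$ at which the germ $u(z)=e^{\mathrm i\sigma(t_0+z)}$ is analytic and not rational. Restrict the inputs to $(z,0,\dots,0)$, and use the angles $\sigma(t_0+\omega_jz)$.

Apply the uploads to $|+\rangle^{\otimes L}$, and measure real linear combinations of operators in $\{I,X,Y\}^{\otimes L}$. Up to positive scaling, this realizes the real span of all products whose $j$th factor is $1$, $\cos\sigma(t_0+\omega_jz)$ or $\sin\sigma(t_0+\omega_jz)$. The germs of its complexification contain the space $V_L$ defined by

$$V_0=\mathbb C,\qquad V_{j+1}=V_j+u(\omega_{j+1}z)V_j.$$

By (S1), it suffices to choose the $\omega_j$ so that all these sums are direct.

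Suppose $V_j$ has been constructed. Its elements are holomorphic near a common closed disc $\Delta$ centered at $0$. There is $n$ such that each nonzero element has at most $n$ zeros in $\Delta$. This follows from Hurwitz's theorem and compactness of the unit sphere of $V_j$.

Assume the sum is not direct for any $\omega>0$. Then for each $\omega$ we have $u(\omega z)=p(z)/q(z)$, with nonzero $p,q\in V_j$. This extends $u$ meromorphically to $\omega\Delta$. For every $c\in\mathbb C$, the element $p-cq$ of $V_j$ is nonzero, because $u$ is not constant. Hence $u$ takes the value $c$ at most $n$ times in $\omega\Delta$.

Letting $\omega\to\infty$, we obtain a meromorphic function on $\mathbb C$ that takes each finite value at most $n$ times. By Picard's theorem it is rational, a contradiction. □

With finite readout, rationality no longer matters for sigmoids. Neither tameness nor analyticity is needed for this result.

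**Theorem 4 (Optimal rate with finite readout).** *Let $\sigma$ be continuous, nonconstant and of finite total variation on $\mathbb R$. For the gate (6), there are $c,C,L_0>0$, depending only on $\sigma$ and $d$, such that*

$$c\min\Big\{1,\sqrt{L^d/N}\Big\}\le\Gamma(L,N)\le C\min\Big\{1,\sqrt{L^d/N}\Big\}$$

*for all $L\ge L_0$ and $N\ge1$.*

**Proof.** *Upper bound.* Let $V$ be the total variation. The diamond distance between two $Z$ rotations is at most the difference of their angles.

Write $\sigma$ as the difference of two bounded monotone functions. Composing either one with $w\cdot\bar x$ gives a class of pseudo-dimension at most $d+1$. Thus (S2) gives condition (ii) of Lemma 5, with $v=4(d+1)$ and $A$ depending only on $\sigma$.

For condition (i), put $q=\lceil32LV\rceil$. Choose $t_1<\dots<t_q$ so that $\sigma$ has variation at most $1/(32L)$ on each of the resulting intervals. Consider the at most $qL$ hyperplanes $w_j\cdot\bar x=t_i$, ignoring uploads that are constant in $x$.

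We use the cutting lemma [26, 27]. For $n$ hyperplanes in $\mathbb R^d$, counted with multiplicity, and $1\le q\le n$, it covers $\mathbb R^d$ by $O(q^d)$ closed, possibly unbounded simplices whose interiors each meet at most $n/q$ of the hyperplanes. Here each interior meets at most $L$ hyperplanes. If $n_j$ of them belong to upload $j$, then its angle varies by at most $(n_j+1)/(32L)$ on the simplex. The sum over $j$ is at most $1/16$, so (i) holds with $M=O(L^d)$. Lemma 5 gives the upper bound for $d\ge2$.

For $d=1$, every $f\in\mathcal F_L$ is bounded by one and has total variation at most $VL$. Monotone functions with values in $[0,1]$ have $L^2$ nets with $\log n(\delta)=O(1/\delta)$ [19, Theorem 2.7.5]. Hence $\mathcal F_L$ has nets with $\log n(\delta)=O(L/\delta)$, and (S3) applies.

*Lower bound.* Choose $\omega$ such that the range of $\sigma(\omega z)$ on $[-1,1]$ contains an interval of length $\ell\in(0,2\pi)$. Put $q=\lfloor L/d\rfloor$. For each coordinate $z$ of the input, apply $q$ parallel rotations by $\phi=\sigma(\omega z)$ to the state $\sum_{s=0}^q|1^s0^{q-s}\rangle/\sqrt{q+1}$. As in phase estimation [28], the result is, up to a global phase,

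$$\frac1{\sqrt{q+1}}\sum_{s=0}^qe^{\mathrm is\phi}|1^s0^{q-s}\rangle.$$

These states are orthogonal for angles in the interval that lie on a grid of spacing $2\pi/(q+1)$. Thus $n\ge(\ell L/(2\pi d))^d$ inputs give mutually orthogonal states, and every labeling of them is realized without error. Choose $L_0$ so that $n\ge2$.

Take the uniform distribution on these inputs, with all labels equal to $+1$. If input $a$ occurs $N_a$ times in the sample, then

$$\sup_f|E_{out}(f)-E_{in}(f)|\ge\frac12\sum_a\Big|\frac{N_a}N-\frac1n\Big|.$$

The binomial estimate $\mathbb E|N_a-N/n|\ge c\min\{N/n,\sqrt{N/n}\}$ completes the proof. □

## 4. Discussions

We now apply the criterion to other gates and compare the results with earlier bounds.

### 4.1. Applicability of the dichotomy

The upper bounds hold for every subclass of $\mathcal F_L$. They therefore cover shared weights, fixed ansätze, mixed initial states and input-independent noise. In case (b) of Theorem 1, no training algorithm gives a distribution-free guarantee for $\mathcal F_1$. On a random labeling of the $n$ points in (4), any learner has expected error at least $(1-N/n)/2$, although some circuit has error at most $\epsilon/2$.

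**Corollary 1 (Bounded coupling of data and weights).** *Let $H(x,w)=H_0(w)+H_1(x,w)$ or $H(x,w)=H_0(x)+H_1(x,w)$, where both terms are tame and $\sup\|H_1\|<\infty$. Then the gate is locked.*

**Proof.** By Weyl's inequality, the ordered eigenvalues of $H$ and $H_0$ differ by at most $\sup\|H_1\|$. For two fixed inputs, the difference of a gap is therefore within $4\sup\|H_1\|$ of a constant. □

This includes analog devices with a bounded data term and arbitrarily strong trainable controls, which need not commute with it. It also includes tame neural encoders with bounded output.

**Corollary 2 (Trainable evolution time).** *Let $H(x,w)=wH_1(x)$, with $w\in[0,\infty)$ and $H_1$ tame. The gate is locked if and only if the gaps of $H_1(x)$ take finitely many values on $X$.*

**Proof.** If a gap takes finitely many values, then among sufficiently many inputs two have the same phase for all $w$. Otherwise, choose $k$ inputs with distinct values. All their phase differences diverge as $w\to\infty$, so no finite set $\mathcal C$ suffices. □

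Tameness cannot be removed from Theorem 1. Following an idea of Sontag [29], take $\sigma(t)=\sin t/(1+t^2)$. Then $\sin\sigma(wx)$ has the sign of $\sin(wx)$, so $d_{VC}(1)=\infty$. However, $\sigma$ has finite variation, and Theorem 4 gives $\Gamma(1,N)\to0$.

### 4.2. Comparison with fixed encodings

With $n_i=L/d$, the bound of [7] is $(2L/d+1)^d$. By Theorem 3, this order in $L$ survives the trainable encoding $2\arctan(w\cdot\bar x)$. For $d=1$, the bound $2L+1$ is unchanged.

The situation is different for the sigmoid $\sigma(t)=\pi/(1+e^{-t})$. Here $e^{\mathrm i\sigma}$ is not rational, because it is nonconstant and approaches its limit exponentially fast. Theorems 1–3 give

$$2^L\le d_{VC}(L)<\infty.$$

The lower bound uses separate weights in the uploads. The same conclusion holds for $\sigma=\arctan$, since $e^{\mathrm i\sigma}$ then has different limits at $\pm\infty$.

By Theorem 4, for fixed $d$, both encodings need only $O((SL_0)^d/\epsilon^2)$ samples for generalization error $\epsilon$ when a prediction uses $S$ shots of $L_0$ uploads. The exponential VC dimension therefore does not describe a device that uses polynomially many shots.

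### 4.3. Approximation-estimation trade-off

The factor $L^d$ is the cost of allowing arbitrary variational gates. It can be avoided in a small ansatz, still without bounding the weights.

**Corollary 3 (Few variational gates).** *Let $\sigma$ be as in Theorem 4. Consider a fixed circuit with $L$ uploads (6) and $T$ further trainable Pauli rotation angles, each used once. Its generalization error with finite readout is at most*

$$C\sqrt{\frac{(T+dL)\log(T+L+1)}N},$$

*where $C$ depends only on $\sigma$.*

**Proof.** Cover each angle and each weight vector at radius $\delta/(T+L)$, using the nets from the proof of Theorem 4 for the weights. The errors add, so (S3) applies with $\log n(\delta)\le C(T+dL)\log(C(T+L)/\delta)$. □

For the logistic encoding, $(1-\cos\sigma)/2$ is itself a sigmoid. With one upload on each of $L$ qubits, linear combinations of single-qubit expectation values are therefore sigmoidal networks with $L$ hidden units. Barron's $O(L^{-1/2})$ approximation rate in $L^2$, for targets with a finite first Fourier moment [30], applies after rescaling the output. Thus the encoding proposed in [7] has the approximation property that motivated it, and it is learnable.

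## 5. Conclusion

For gates with tame Hamiltonians, we have characterized when learnability at arbitrary width and depth survives the training of the encoding. It survives exactly when the spectral gaps are locked. The sample complexity with finite readout is then polynomial in the total number of uploads, and otherwise it is infinite for one upload. For continuous tame activation functions, locking reduces to the growth condition (7).

Several questions remain. The constants in Theorem 1 depend on the gate and are not explicit, and the optimal exponent is determined here only for activations of finite variation. The weights of the uploads are fixed during a prediction, so weights selected by intermediate measurements are not treated. Finally, the results concern sample complexity and do not provide an efficient training algorithm.
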